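# On Combining Fewer Bags than Instances to Learn from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning from label proportions (LLP), a classifier for $n$ instances is trained from the label histograms of $m$ bags. Saket, Raghuveer and Ravindran showed that suitable linear combinations of bags make the bag-level squared loss track the instance-level loss, for all labels and all models. Their bound needs $m\ge n$. We ask what remains of it when $m=n/b$ with $b>1$, given that class labels are discrete. We show that it survives for the classification error, and that the best possible factor between the two losses is $4^b$, up to $O(\log^2 b)$, for large $n$. A factor $\kappa$ takes $(2+o(1))n/\log_2\min\{\kappa,n\}$ bags, and a factor $1+\varepsilon$ takes $(1-\Theta(\varepsilon^2))n$. The $\ell_1$-loss improves $4^b$ to $2^b$, which is nearly optimal among convex losses. Any bags that merely determine the labels yield a guarantee of this kind once a few bags are added. For fixed labels with any number of classes, we find the optimal exponent and show that Bernoulli bags attain it.

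## 1 INTRODUCTION

In *learning from label proportions* (LLP), the labels of the training instances are hidden, and the learner sees only how often each class occurs in certain subsets, called *bags*. Training minimizes a loss defined on bags, so one needs to know that a small bag-level loss means few errors on instances.

Saket et al. (2022) obtained such a guarantee through *generalized bags*, which are real linear combinations of bags. If the weights make the generalized bags isotropic, then a large sample of them forms a well-conditioned matrix. The two losses are then nearly equal, whatever the labels and whatever the model.

A well-conditioned matrix has rank $n$, so the argument needs at least as many bags as instances. Data rarely come this way. The Criteo experiment in the same paper has about 36,100 bags for 36.5 million instances. With fewer bags than instances, some nonzero error vector is invisible to every generalized bag.

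However, an invisible vector need not be the difference of two labelings. This suggests a question which, to our knowledge, has not been asked. *How many bags are needed before some combination of them measures the error of every classifier within a factor $\kappa$?* We call this factor the *distortion* and write $b=n/m$ for the number of instances per bag. Our contributions are as follows.

**The Optimal Trade-off:** Every choice of bags and weights has distortion $\Omega(4^b/\ln^2(eb))$ (Section 4). For large $n$, explicit bags attain $O(4^b)$. A second construction attains $O(b^74^b)$ almost down to the number of bags at which the labels cease to be determined (Section 5). The number of bags needed for distortion $\kappa$ is therefore
$$(2+o(1))\,\frac{n}{\log_2\min\{\kappa,n\}}\qquad\text{as }\kappa,n\to\infty.$$
At the other end, distortion $1+\varepsilon$ saves $\Theta(\varepsilon^2n)$ of the $n$ bags.

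**The Choice of Loss:** Saket et al. leave open how generalized bags interact with other losses. With fewer bags than instances, the loss changes the exponent. The $\ell_1$-loss attains distortion $O(2^b)$, and no convex loss improves on this by more than $O(b\ln(eb))$ (Sections 4 and 5.1).

**Arbitrary Bags:** Take any bags of size at most $q$ that determine the labels. After adding $\varepsilon n$ random bags, they can be combined to have distortion $q\cdot\mathrm{poly}(\log q,1/\varepsilon)$ at the true labels, independently of $n$. Without the added bags the distortion can be $n$ (Section 5.2). The method also gives the sharp constant for coin weighing with adversarial noise (Section 5.4).

**Random Bags:** For fixed labels with class frequencies $\boldsymbol\pi$, the optimal distortion is $e^{\gamma(\boldsymbol\pi)b}$ up to a polynomial in $b$, for an explicit $\gamma(\boldsymbol\pi)$. Centered Bernoulli bags attain it. For $L$ balanced classes it is $L^{2b/(L-1)}$ (Section 6).

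## 2 PREVIOUS WORK

Most guarantees for LLP, such as those of Yu et al. (2014), Busa-Fekete et al. (2023) and Applebaum et al. (2025), assume randomly drawn bags and a model class of bounded complexity. The guarantee of Saket et al. (2022) holds on a fixed dataset for all models at once, and this is the kind we study. Three other lines of work are close to ours.

*Coin weighing.* The least number of bags that determine all binary labelings is $(2+o(1))n/\log_2n$. The lower bound is due to Erdős and Rényi (1963), and constructions to Lindström (1965) and Cantor and Mills (1966). This is the case of our question in which the distortion only has to be finite. We use Lindström's cancellation identity, and our first lower bound starts from the variance-and-counting argument of this literature. With adversarial noise, the number of weighings was determined up to a constant factor by Li and Wang (2021), following Bshouty (2012).

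*Pooled data.* For a random labeling with given class frequencies, the exact recovery threshold is $\gamma(\boldsymbol\pi)n/\ln n$ (El Alaoui et al. (2019); Scarlett and Cevher (2017)). Section 6 shows that the same constant governs the distortion above that threshold. It borrows the spanning forests of the first paper, and from the second the idea of revealing some of the classes.

*Random projections.* A projection of $N$ points to $m$ dimensions distorts squared distances by about $N^{4/m}$ (Matoušek (1990)). For the Boolean cube, a union bound over its $3^n$ differences improves this from $16^b$ to about $9^b$. See Bogdanov et al. (2025) for the contraction of integer grids under random projections. These bounds do not reach $4^b$. One can reach $4^b$ with real coefficients by writing $b$ labels as a binary number. The difficulty is to do so with bags, whose coefficients are $0$ and $1$.

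## 3 DISTORTION OF GENERALIZED BAGS

The instances are indexed by $[n]$ and the classes by $[L]$, with $L\ge2$. A *labeling* is an $n\times L$ matrix with one-hot rows. The indicator vectors of $m\le n$ bags form the rows of $\mathbf B\in\{0,1\}^{m\times n}$. Generalized bags are the rows of $\mathbf A=\mathbf{GB}$, where $\mathbf G$ is a real matrix with any number of rows. Thus $\mathbf A$ has rank at most $m$. Its columns are denoted by $\mathbf a_i$. As in Saket et al. (2022), the weights do not depend on the labels. For true labels $\mathbf Y$ and predicted labels $\widehat{\mathbf Y}$, the two losses are
$$\mathsf L_{\mathsf{bse}}=\|\mathbf A(\mathbf Y-\widehat{\mathbf Y})\|_F^2,\qquad \mathsf L_{\mathsf{rse}}=\|\mathbf Y-\widehat{\mathbf Y}\|_F^2 .$$
The second is twice the number of errors.

The *distortion at* $\mathbf Y$, written $\kappa(\mathbf A,\mathbf Y)$, is the largest value of $\mathsf L_{\mathsf{bse}}/\mathsf L_{\mathsf{rse}}$ over labelings $\widehat{\mathbf Y}\ne\mathbf Y$, divided by the smallest. It is infinite if the smallest is zero. In any class of classifiers, a minimizer of $\mathsf L_{\mathsf{bse}}$ makes at most $\kappa(\mathbf A,\mathbf Y)$ times as many errors as the best member. The *distortion* $\kappa(\mathbf A)$ is defined in the same way with $\mathbf Y$ also varying. Let $m(n,\kappa)$ be the least number of bags that can be combined to have distortion at most $\kappa$.

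Let $\mathbb T=\{-1,0,1\}^n$, and let $|\mathbf x|$ count the nonzero entries of $\mathbf x$. The columns of $\mathbf Y-\widehat{\mathbf Y}$ lie in $\mathbb T$, and every matrix $(\mathbf x,-\mathbf x,\mathbf 0,\dots,\mathbf 0)$ with $\mathbf x\in\mathbb T$ occurs. Hence, for every $L$, we have $\kappa(\mathbf A)\le\kappa$ exactly when a rescaling of $\mathbf A$ satisfies
$$|\mathbf x|\le\|\mathbf{Ax}\|_2^2\le\kappa|\mathbf x|\qquad\text{for all }\mathbf x\in\mathbb T.\tag{1}$$
The bags are *identifying* if $\mathbf{Bx}\ne\mathbf 0$ for all nonzero $\mathbf x\in\mathbb T$. This is necessary for finite distortion.

The guarantee extends to models that output probabilities, once a label-free term is added to the loss.

**Lemma 3.1.** *Suppose $\mathsf L_{\mathsf{rse}}\le\mathsf L_{\mathsf{bse}}\le\kappa\mathsf L_{\mathsf{rse}}$ for a given $\mathbf Y$ and all labelings $\widehat{\mathbf Y}$. If the rows $\tilde{\mathbf y}_i$ of $\tilde{\mathbf Y}$ are probability vectors, then, with the entrywise $\ell_1$-norm,*
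$$\|\mathbf Y-\tilde{\mathbf Y}\|_1\le\|\mathbf A(\mathbf Y-\tilde{\mathbf Y})\|_F^2+\sum_i\|\mathbf a_i\|_2^2\,(1-\|\tilde{\mathbf y}_i\|_2^2)\le\kappa\|\mathbf Y-\tilde{\mathbf Y}\|_1 .$$

*Proof.* Draw the predicted labels independently from the $\tilde{\mathbf y}_i$. The left side is $\mathbb E\,\mathsf L_{\mathsf{rse}}$ and the middle is $\mathbb E\,\mathsf L_{\mathsf{bse}}$. □

Throughout, we put
$$b=n/m,\qquad\lambda=\ln(eb),\qquad s=m/\lambda .$$
The letters $c,C$ denote positive constants that may change between occurrences. They are absolute except in Section 6. We use two standard facts about a random $t\times n$ matrix $\mathbf R$ (Vershynin (2012), Corollary 5.17 and Theorems 5.39 and 5.41).

- **(F1)** Let the entries be i.i.d. and bounded, with mean $0$ and variance $1$. For fixed $\mathbf x$, the inequality $\|\mathbf{Rx}\|_2^2\ge t\|\mathbf x\|_2^2/2$ fails with probability at most $2e^{-ct}$. The same holds for $\sigma_{\max}(\mathbf R)^2\le C(t+n)$. The constants depend only on the bound on the entries.
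- **(F2)** Let the rows be independent and isotropic, with norm at most $\sqrt d$. Then $\sigma_{\max}(\mathbf R)\le\sqrt t+z\sqrt d$ with probability at least $1-2ne^{-cz^2}$.

## 4 LOSS BOUNDS

The lower bounds for large $b$ find two distant labelings with almost the same histograms.

**Lemma 4.1.** *Map a set $\mathcal Y$ of labelings into a ball of radius $R$ in a normed space of dimension at most $D$. Suppose that*
$$\Gamma:=\Big(\frac{|\mathcal Y|}{((L-1)e^2)^m}\Big)^{1/D}\ge2 .$$
*Then two members of $\mathcal Y$ differ on more than $s$ instances and have images within distance $4R/\Gamma$.*

*Proof.* Since $\ln(en/s)=\lambda+\ln\lambda\le2\lambda$, a Hamming ball of radius $s$ contains at most
$$(L-1)^s(en/s)^s\le((L-1)e^2)^m\tag{2}$$
labelings. Greedy selection gives at least $\Gamma^D$ members of $\mathcal Y$ at pairwise Hamming distance more than $s$. Let $\delta$ be the least distance between their images. If $\delta>0$, comparing volumes gives $\Gamma\le1+2R/\delta$. □

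**Theorem 4.2.** *Let $b\ge5$ and let $\mathbf A$ be any real matrix with $n$ columns and rank at most $m$.*

*(a) We have $\kappa(\mathbf A)\ge c\,4^b/\lambda^2$.*

*(b) For some binary labels, a classifier with more than $n/(b\lambda)$ errors has no greater bag-level loss than one with at most $\lceil C4^{-b}n\rceil$ errors.*

Part (b) shows that the exponential factor affects which classifier is selected.

*Proof.* Identify binary labelings with vectors $\mathbf y\in\{0,1\}^n$. For uniform $\mathbf y$ we have $\mathbb E\|\mathbf A(\mathbf y-\frac12\mathbf 1)\|_2^2=\|\mathbf A\|_F^2/4$. So at least half of the cube is mapped into a ball of radius $\|\mathbf A\|_F/\sqrt2$. Lemma 4.1 applies with $L=2$, $D=m$ and $\Gamma\ge2^b/(2e^2)\ge2$. It gives $\mathbf y,\mathbf h$ with
$$|\mathbf y-\mathbf h|>s,\qquad\|\mathbf A(\mathbf y-\mathbf h)\|_2^2\le32e^4\,4^{-b}\|\mathbf A\|_F^2.\tag{3}$$
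Regard the columns of $\mathbf A$ as vectors in $\mathbb R^m$, in order of decreasing norm.

(a) Assume (1). Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^m$. Put $x_i=\operatorname{sign}\langle\mathbf g,\mathbf a_i\rangle$ for $i\le j$, and $x_i=0$ otherwise. Then
$$\sum_{i\le j}|\langle\mathbf g,\mathbf a_i\rangle|=\langle\mathbf g,\mathbf{Ax}\rangle\le\|\mathbf g\|_2\sqrt{\kappa j}.$$
Taking expectations gives $j\|\mathbf a_j\|_2/\sqrt2\le\sqrt{m\kappa j}$. Together with (1) for a single coordinate, this gives $\|\mathbf a_j\|_2^2\le\kappa\min\{1,2m/j\}$. Summing over $j$, we get $\|\mathbf A\|_F^2\le2\kappa m\lambda$. Now (1) and (3) yield $m/\lambda\le64e^44^{-b}\kappa m\lambda$.

(b) Let $j=\lceil128e^44^{-b}n\rceil$. If $j>n$, use $\mathbf h$ for both classifiers. Otherwise obtain $\mathbf h'$ by flipping each of the first $j$ entries of $\mathbf y$ independently with probability $1/2$. Then
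$$\mathbb E\|\mathbf A(\mathbf y-\mathbf h')\|_2^2\ge\frac14\sum_{i\le j}\|\mathbf a_i\|_2^2\ge\frac{j}{4n}\|\mathbf A\|_F^2 .$$
By (3), some outcome $\mathbf h'$ has at least the loss of $\mathbf h$. □

**Theorem 4.3.** *Let $b\ge5$. If a convex function $\Phi:\mathbb R^m\to\mathbb R$ satisfies $|\mathbf x|\le\Phi(\mathbf{Bx})\le\kappa|\mathbf x|$ on $\mathbb T$, then $\kappa\ge2^b/(4e^2b\lambda)$.*

*Proof.* The convex hull $K$ of $\mathbf B\mathbb T$ is the unit ball of a norm on the column space of $\mathbf B$. We have $\Phi\le\kappa n$ on $K$ and $\Phi(\mathbf 0)=0$. Apply Lemma 4.1 to the whole cube with $R=1$ and $\Gamma=2^b/e^2$. It gives $\mathbf x\in\mathbb T$ with $|\mathbf x|>s$ and $\mathbf{Bx}\in\eta K$, where $\eta=4e^22^{-b}\le1$. By convexity, $s<\Phi(\mathbf{Bx})\le\eta\kappa n$. □

**Small Distortion.** These bounds say nothing when $b$ is close to $1$. There we use the averaging argument behind the mixed-norm inequality of Littlewood (1930), applied to every principal submatrix.

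**Theorem 4.4.** *For $0<\varepsilon\le1$,*
$$\lfloor\varepsilon^2n/50\rfloor\le n-m(n,1+\varepsilon)\le\varepsilon^2n.$$

*Proof.* Let $\kappa(\mathbf A)\le1+\varepsilon$. Rescale so that $\mathbf E=\mathbf A^{\mathsf T}\mathbf A-\mathbf I$ satisfies $|\mathbf x^{\mathsf T}\mathbf{Ex}|\le\varepsilon|\mathbf x|/2$ on $\mathbb T$. Let $\mathbf E_S$ be a principal submatrix, and let $\mathbf v,\mathbf w\in\{\pm1\}^S$. The vectors $\mathbf x_\pm=(\mathbf v\pm\mathbf w)/2$ are ternary, and their supports partition $S$. Hence
$$\mathbf v^{\mathsf T}\mathbf E_S\mathbf w=\mathbf x_+^{\mathsf T}\mathbf E_S\mathbf x_+-\mathbf x_-^{\mathsf T}\mathbf E_S\mathbf x_-\le\varepsilon|S|/2 .$$
Maximize over $\mathbf v$ and average over $\mathbf w$. Khintchine's inequality $\mathbb E|\langle\mathbf z,\mathbf w\rangle|\ge\|\mathbf z\|_2/\sqrt2$ (Szarek (1976)) shows that the row norms of $\mathbf E_S$ sum to at most $\varepsilon|S|/\sqrt2$.

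So some row has squared norm at most $\varepsilon^2/2$. Deleting it and the matching column lowers $\|\mathbf E_S\|_F^2$ by at most $\varepsilon^2$. Repeating this from $S=[n]$ gives $\|\mathbf E\|_F^2\le\varepsilon^2n$. Since $-1$ is an eigenvalue of $\mathbf E$ with multiplicity at least $n-m$, the upper bound follows.

For the lower bound, let $t=\lceil2+4/\varepsilon\rceil\le7/\varepsilon$. Consider a block with instances $0,1,\dots,t^2$, and the linear forms $x_i+x_0/t$ for $i\in[t^2]$. Summing these forms over a $t$-set $S$ gives the bag $S\cup\{0\}$. The indicators of the $t$-sets span $\mathbb R^{t^2}$, so $t^2$ such bags suffice to express all the forms. Moreover,
$$\sum_{i=1}^{t^2}(x_i+x_0/t)^2=|\mathbf x|+\frac2t\,x_0\sum_{i=1}^{t^2}x_i ,$$
and the last term is at most $2|\mathbf x|/t$ in absolute value. The distortion is at most $(t+2)/(t-2)\le1+\varepsilon$. Use $\lfloor n/(t^2+1)\rfloor$ disjoint blocks, and singleton bags for the remaining instances. Each block saves one bag. □

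## 5 CONSTRUCTING GENERALIZED BAGS

Inequality (1) is preserved by taking disjoint copies of a design and by deleting instances. Suppose a design has $N$ instances and $M$ bags, with
$$N\ge(b+1)M,\qquad n\ge b(b+1)M.\tag{4}$$
Then $\lceil n/N\rceil$ copies cover $[n]$, and they use at most $n/(b+1)+M\le m$ bags.

Both of our designs start from the following device of Lindström (1965). Let the instances be pairs $(S,j)$ with $\emptyset\ne S\subseteq[r]$, each carrying an integer $0\le w_{S,j}\le2^{|S|-1}$. Choose a family $\mathcal F_{S,j}$ of $w_{S,j}$ subsets of $S$, all of even size. For $X,T\subseteq[r]$, define a bag and a generalized bag by
$$B_X=\{(S,j):X\cap S\in\mathcal F_{S,j}\},\qquad\bar B_T=\sum_{X\subseteq T}(-1)^{|X|}B_X .$$

**Lemma 5.1.** (Lindström) *The coefficient of $(S,j)$ in $\bar B_T$ is $w_{S,j}$ if $S=T$, and is $0$ if $T\not\subseteq S$.*

*Proof.* If $S=T$, each member of $\mathcal F_{S,j}$ contributes $1$. If $i\in T\setminus S$, the contributions of $X$ and $X\triangle\{i\}$ cancel. □

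Lindström takes all nonempty $S$, all $j\in[|S|]$, and $w_{S,j}=2^{j-1}$. This gives $r2^{r-1}$ instances and $2^r$ bags. They are identifying: for a nonzero ternary $\mathbf x$, take a maximal $T$ with some $x_{T,j}\ne0$. Then $\bar B_T$ evaluates to $\sum_j2^{j-1}x_{T,j}\ne0$.

### 5.1 An explicit design

Identification gives no useful bound on the distortion, because many errors can cancel down to a residual of $1$. We prevent this by keeping only sets of one size and by changing the weights.

**Theorem 5.2.** *If $n\ge(2b)^{Cb}$, there are at most $m$ explicit bags, and a matrix $\mathbf A$ of generalized bags formed from them, such that*
$$|\mathbf x|\le\|\mathbf{Ax}\|_p^p\le2^{p(b+4)}|\mathbf x|\qquad\text{for all }\mathbf x\in\mathbb T\text{ and }p\ge1 .$$

The cases $p=2$ and $p=1$ match Theorems 4.2 and 4.3 within factors $O(\lambda^2)$ and $O(b\lambda)$.

*Proof.* Put $t=\lceil b\rceil+2$, $d=t+1$ and $r=d^2+d$. Use the instances $(S,j)$ with $|S|=d$ and $j\in[t]$, and let $w_{S,j}=2^j-1$. Use the bags $B_X$ with $|X|\le d$, and the generalized bags $\bar B_T$ with $|T|=d$.

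By Lemma 5.1, $\bar B_T$ evaluates to $v_T=\sum_j(2^j-1)x_{T,j}$. If $J$ is the largest index with $x_{T,J}\ne0$, then
$$2^{t+1}\ge|v_T|\ge(2^J-1)-\sum_{j<J}(2^j-1)=J .$$
The number of nonzero $x_{T,j}$ lies between $1$ and $J$. Summing $|v_T|^p$ over $T$ gives the stated inequalities.

For $i\le d$ we have $\binom r{i-1}\le\binom ri/d$. Hence $M\le\frac{t+1}t\binom rd$, while $N=t\binom rd$. So $N/M\ge t-1\ge b+1$. Also $M\le(2b)^{Cb}$, so (4) holds. □

### 5.2 Repairing arbitrary bags

Identifying bags can have large distortion under every choice of weights. For $n\ge4$, take the bags $\{i,i+1\}$ with $i\le n-2$, together with $\{1,3,n\}$. Their kernel is spanned by $(1,-1,1,\dots,\pm1,-2)$, so they are identifying. Replacing the last entry by $-1$ gives a vector of $n$ errors. Up to sign, it has the same bag sums as one error on instance $n$. The distortion is therefore at least $n$.

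A few additional bags remove this obstruction in general.

**Theorem 5.3.** *Let $\mathbf B_0$ be any identifying collection of bags of size at most $q$.*

*(a) Let $u\in[n]$ and fix $\mathbf Y$. After adding $O(u\ln(2qn/u))$ uniformly random bags, one can form generalized bags with $\kappa(\mathbf A,\mathbf Y)\le Cq(n/u)^2$, with probability at least $1-Le^{-u}$.*

*(b) For $n\ge C$, one can add $O(n/\ln^2n)$ bags and form generalized bags with $\kappa(\mathbf A)\le Cn\ln^6n$. The enlarged collection $\mathbf B$ also satisfies $\|\mathbf{Bx}\|_2^2\ge n/(2\ln^3n)$ for all nonzero $\mathbf x\in\mathbb T$.*

Both parts first discard the largest singular directions of $\mathbf B_0$, and then use the new bags for the few residuals that have become small.

We may assume that $\mathbf B_0$ has $m_0\le n$ rows, by dropping linearly dependent bags. Let $U$ be the span of its left singular vectors with squared singular value above $qn/u$. Since $\|\mathbf B_0\|_F^2\le qn$, we have $\dim U\le u$. With $\boldsymbol\Pi$ the orthogonal projection onto $U^\perp$, define
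$$\mathbf A_0=\boldsymbol\Pi\mathbf B_0,\qquad\Xi=\{\mathbf B_0\mathbf x:\ \mathbf x\in\mathbb T,\ \|\mathbf A_0\mathbf x\|_2^2\le u\}.$$
By construction, $\sigma_{\max}(\mathbf A_0)^2\le qn/u$.

**Lemma 5.4.** $\ln|\Xi|\le Cu\ln(2qn/u)$.

*Proof.* The members of $\Xi$ are integer vectors of norm at most $q\sqrt n$, within distance $\sqrt u$ of $U$. The ball of radius $q\sqrt n$ in $U$ has a $\sqrt u$-net of size at most $(3q\sqrt{n/u})^u$. So $\Xi$ is covered by this many balls of radius $2\sqrt u$.

Two integer vectors in one such ball differ by an integer vector of squared norm, and hence of $\ell_1$-norm, at most $16u$. There are at most $\binom{2n+16u}{16u}\le(2en/u)^{16u}$ such differences. □

*Proof of Theorem 5.3.* (a) Let $t=\lceil Cu\ln(2qn/u)\rceil$. Let $\mathbf A_1$ have $t$ independent rows, each the difference of two independent uniformly random bags, multiplied by $\sqrt{2/t}$.

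Fix a column $\mathbf y$ of $\mathbf Y$. Because $\mathbf B_0$ is identifying, at most $|\Xi|$ binary vectors $\mathbf h$ have $\mathbf B_0(\mathbf y-\mathbf h)\in\Xi$. Apply (F1), Lemma 5.4 and a union bound. Except with probability $Le^{-u}$, we have $\sigma_{\max}(\mathbf A_1)^2\le Cn/u$, and
$$\|\mathbf A_1(\mathbf y-\mathbf h)\|_2^2\ge|\mathbf y-\mathbf h|/2$$
for all columns $\mathbf y$ and all these $\mathbf h$. Every other $\mathbf h$ has $\frac nu\|\mathbf A_0(\mathbf y-\mathbf h)\|_2^2>n$.

Let $\mathbf A$ consist of the rows of $\sqrt{n/u}\,\mathbf A_0$ and $\sqrt2\,\mathbf A_1$. Then $\mathsf L_{\mathsf{bse}}\ge\mathsf L_{\mathsf{rse}}$ at $\mathbf Y$, and $\sigma_{\max}(\mathbf A)^2\le Cq(n/u)^2$.

(b) When $\mathbf Y$ varies, many ternary vectors can share a residual in $\Xi$. We therefore use bags whose success depends only on the residual.

Let $u=\lceil n/\ln^3n\rceil$, let $P$ be a prime in $(n,2n]$, and let $\ell=\lceil\log_2P\rceil$. For $\mathbf c\in\mathbb F_P^{m_0}$, reduce the entries of $\mathbf c^{\mathsf T}\mathbf B_0$ to $\{0,\dots,P-1\}$. For $0\le k<\ell$, let $\mathbf d_k(\mathbf c)\in\{0,1\}^n$ be the bag given by their $k$th binary digits. Then
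$$\sum_k2^k\langle\mathbf d_k(\mathbf c),\mathbf x\rangle\equiv\langle\mathbf c,\mathbf B_0\mathbf x\rangle\pmod P.\tag{5}$$
Draw $\mathbf c_j,\mathbf c_j'$ independently and uniformly for $j\in[t]$, where $t=Cu\ge2u$. Let $\mathbf A_1$ have the rows $\mathbf d_k(\mathbf c_j)-\mathbf d_k(\mathbf c'_j)$. This uses $2t\ell=O(n/\ln^2n)$ new bags.

A nonzero $\boldsymbol\xi\in\Xi$ has entries in $[-n,n]$, so it is nonzero modulo $P$. The probability that $\langle\mathbf c_j-\mathbf c_j',\boldsymbol\xi\rangle\equiv0$ for at least $t/2$ indices $j$ is at most $2^tP^{-t/2}\le n^{-t/4}$. Lemma 5.4 gives $|\Xi|\le n^{O(u)}$. So, for $C$ large enough, with probability at least $3/4$ this happens for no nonzero $\boldsymbol\xi\in\Xi$.

By (5), each index $j$ with $\langle\mathbf c_j-\mathbf c'_j,\mathbf B_0\mathbf x\rangle\not\equiv0$ contributes a nonzero integer entry to $\mathbf A_1\mathbf x$. Let $\mathbf A$ consist of the rows of $\mathbf A_0$ and $\mathbf A_1$. Whether or not $\mathbf B_0\mathbf x$ lies in $\Xi$, we obtain
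$$\|\mathbf{Ax}\|_2^2\ge u\ge(u/n)|\mathbf x|\qquad\text{for all nonzero }\mathbf x\in\mathbb T.\tag{6}$$

It remains to bound $\sigma_{\max}(\mathbf A_1)$. The columns of $\mathbf B_0$ are distinct nonzero $0/1$ vectors, so they are pairwise linearly independent over $\mathbb F_P$. The entries of $\mathbf c^{\mathsf T}\mathbf B_0$ are thus uniform and pairwise independent.

For fixed $k$, the $t$ corresponding rows of $\mathbf A_1$ are therefore independent, with second-moment matrix $\sigma_k^2\mathbf I$ for some $0<\sigma_k\le1$. Their norms are at most $\sqrt n$. Divide them by $\sigma_k$ and apply (F2) with $z=C\sqrt{\ln n}$. With probability at least $3/4$, all $\ell$ of these submatrices have squared operator norm at most $Cn\ln n$.

On both events, $\sigma_{\max}(\mathbf A)^2\le n^2/u+Cn\ln^2n\le Cn\ln^3n$. With (6), this gives the distortion bound. The last claim follows from (6) and $\|\mathbf{Ax}\|_2^2\le2\|\mathbf{Bx}\|_2^2$. □

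### 5.3 The optimal number of bags

**Theorem 5.5.** *If $n\ge Cb^24^b$, then $m$ bags suffice for distortion $Cb^74^b$. Consequently, as $\min\{\kappa,n\}\to\infty$,*
$$m(n,\kappa)=(2+o(1))\,\frac n{\log_2\min\{\kappa,n\}} .$$

*Proof.* Apply Theorem 5.3(b) to Lindström's design. The result has $N=r2^{r-1}$ instances, $M\le2^r(1+C/r)$ bags and distortion at most $Cr^72^r$. Since $N/M\ge r/2-C$, some $r=2b+O(1)$ satisfies (4). This proves the first claim.

Let $K=\min\{\kappa,n\}$ and $b_0=\frac12\log_2K-4\log_2\log_2K$. The first claim with $m=\lceil n/b_0\rceil$ gives the upper bound on $m(n,\kappa)$. Theorem 4.2 gives $m(n,\kappa)\ge(2-o(1))n/\log_2\kappa$. Finally, identifying bags number at least $(2-o(1))n/\log_2n$, by Erdős and Rényi (1963). □

### 5.4 Noisy proportions

The repaired design also applies when counts are rounded or perturbed. The order of magnitude below is due to Li and Wang (2021), and Hadamard matrices are a standard tool for this problem. The upper bound with the sharp constant appears to be new.

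**Corollary 5.6.** *Fix $0<\delta<1/2$, and let an adversary change each bag count by at most $\Delta=n^\delta$. Then $(2+o(1))n/\log_2(n/\Delta^2)$ bags suffice to recover every binary labeling with $O(\Delta^2)$ errors. That many are necessary even for $o(n)$ errors.*

*Proof.* Let $h$ be a power of two in $[\Delta^2\ln^6n,\,2\Delta^2\ln^6n)$. Let $\mathbf H$ be a Hadamard matrix of order $h$ whose first row is all ones, and let $\mathbf J$ be the all-ones matrix. Take the repaired Lindström design $\mathbf B$ with the largest $r$ such that $hN\le n/\ln n$. Cover $[n]$ with copies of the bag matrix $\frac12(\mathbf J+\mathbf H)\otimes\mathbf B$. Since $\log_2N\sim\log_2(n/\Delta^2)$, this uses the stated number of bags.

Consider two labelings consistent with the same reports. Let $(\mathbf x_1,\dots,\mathbf x_h)$ be their difference on one copy. Each row of $\mathbf H\otimes\mathbf B$ is twice one bag minus another, so it evaluates to at most $6\Delta$ in absolute value. By orthogonality,
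$$\sum_i\|\mathbf{Bx}_i\|_2^2\le36\Delta^2M .$$
By the last claim of Theorem 5.3(b), only $O(\Delta^2\ln^2n)$ of the $\mathbf x_i$ are nonzero. So the full difference $\mathbf x$ has $|\mathbf x|=O(n/\ln^4n)$. There are $\exp(O(n/\ln^3n))$ such ternary vectors.

If $|\mathbf x|\ge C\Delta^2$, a uniformly random bag evaluates to more than $2\Delta$ in absolute value with probability at least $1/2$. By a union bound, $\lceil n/\ln^2n\rceil$ further bags exclude all such $\mathbf x$. Any consistent labeling is then accurate enough.

For necessity, take uniform labels and round each count to a multiple of $\Delta$. A report divided by $\Delta$ is an integer with variance $O(n/\Delta^2)$, so it has entropy at most $\frac12\log_2(n/\Delta^2)+O(1)$. Recovery with $o(n)$ errors requires $(1-o(1))n$ bits in total. □

## 6 RANDOM BAGS

We now fix the labels and sample the bags. Let class $l$ contain $n\pi_l>0$ instances. For $S\subseteq[L]$, put $\pi(S)=\sum_{l\in S}\pi_l$ and
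$$H_S=\sum_{l\in S}\pi_l\ln\frac{\pi(S)}{\pi_l},\qquad\gamma=\gamma(\boldsymbol\pi)=\max_{|S|\ge2}\frac{2H_S}{|S|-1}.$$
For balanced classes, $\gamma=2\ln L/(L-1)$.

Let each of the bags $B_1,\dots,B_m$ contain each instance independently with probability $\theta\in(0,1)$. Add the single bag $[n]$. Let $\mathbf A$ have the rows
$$\frac{\mathbb 1_{B_j}-\theta\mathbf 1}{\sqrt{m\theta(1-\theta)}}\quad(j\in[m]),\qquad\text{and}\qquad\frac{\mathbf 1}{\sqrt n}.$$
Up to the factor $1/\sqrt m$, the first $m$ rows are isotropic generalized bags in the sense of Saket et al. (2022). In this section, constants may depend on $L$, $\theta$ and $\min_l\pi_l$.

**Theorem 6.1.** *Suppose $m\ge C\lambda e^{\gamma b}$.*

*(a) For each labeling $\mathbf Y$ with frequencies $\boldsymbol\pi$, we have $\kappa(\mathbf A,\mathbf Y)\le Cb^2\lambda\,e^{\gamma b}$ with probability at least $1-Ce^{-cm}$.*

*(b) For every real matrix $\mathbf A'$ of rank at most $m$, more than half of the labelings with frequencies $\boldsymbol\pi$ have $\kappa(\mathbf A',\mathbf Y)\ge c\,e^{\gamma b}/(b\lambda)$.*

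The hypothesis allows $m$ as small as $(1+o(1))\gamma n/\ln n$, the exact recovery threshold. Counting the extra bag in (a) changes $b$ by only $O(1)$.

*Proof.* (a) By (F1), we may assume $\sigma_{\max}(\mathbf A)^2\le Cb$. It remains to bound $\mathsf L_{\mathsf{bse}}/\mathsf L_{\mathsf{rse}}$ from below.

*Few errors.* For $0<\eta\le1$, at most $\exp(\eta m(2+\ln(L/\eta)))$ labelings have at most $\eta s$ errors. Fix $\eta$ small enough. By (F1), applied to each column, all of them satisfy $\mathsf L_{\mathsf{bse}}\ge\mathsf L_{\mathsf{rse}}/2$, except with probability $Ce^{-cm}$.

*Many errors.* Put $s_0=\eta s/L^2$ and $\tau=c_1s_0e^{-\gamma b}$, where $c_1\le1$ is a small constant chosen below. The hypothesis ensures $\tau\ge1$. We show that all remaining labelings have $\mathsf L_{\mathsf{bse}}>\tau$.

Call an ordered pair $(l,l')$ of distinct classes *heavy* for $\widehat{\mathbf Y}$ if at least $s_0$ instances of class $l$ are predicted as $l'$. A remaining labeling has a heavy pair. Let $\mathcal P$ be the partition of $[L]$ into connected components of the undirected graph of heavy pairs. Let $\rho=\sum_{S\in\mathcal P}(|S|-1)\ge1$.

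We first count the labelings with a given $\mathcal P$ that could have $\mathsf L_{\mathsf{bse}}\le\tau$. The last row of $\mathbf A$ forces their class sizes to be within
$$\sqrt{\tau n}\le m\sqrt{be^{-\gamma b}}\le Cm$$
of the true sizes. Correct all errors between different components. There are at most $s$ of these. The resulting labeling $\mathbf Y'$ keeps each instance in its true component, and its class sizes are still within $Cm$ of the truth.

Consider the product distribution that gives an instance of component $S$ the class $l\in S$ with probability $\pi_l/\pi(S)$. Each possible $\mathbf Y'$ has probability at least $\exp(-n\sum_{S\in\mathcal P}H_S-Cm)$. By (2), each $\mathbf Y'$ comes from at most $e^{Cm}$ labelings. Since $\sum_{S\in\mathcal P}H_S\le\gamma\rho/2$, the number of labelings to consider is at most
$$\exp(\gamma n\rho/2+Cm).\tag{7}$$

Fix one of them, and choose a spanning forest of $\rho$ heavy pairs. For a forest pair $f=(l,l')$, let $X_{jf}$ count the instances in $B_j$ with true class $l$ and predicted class $l'$. These $m\rho$ variables are independent binomials. Each has all point probabilities at most $C/\sqrt{s_0}$.

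Condition on the bag memberships of all other instances. The histogram residual of $B_j$ is then a fixed vector plus $\sum_fX_{jf}(\mathbf e_l-\mathbf e_{l'})$, where the $\mathbf e_l$ are the standard basis vectors of $\mathbb R^L$. The edge vectors of a forest are linearly independent, and there are finitely many forests on $[L]$. Hence $\mathsf L_{\mathsf{bse}}\le\tau$ confines $(X_{jf})$ to a ball of radius $C\sqrt{\tau m}$ in $\mathbb R^{m\rho}$.

As $\tau\ge1$, a volume comparison shows that this ball has at most $(C\tau)^{m\rho/2}$ integer points. Thus
$$\Pr[\mathsf L_{\mathsf{bse}}\le\tau]\le(C\tau/s_0)^{m\rho/2}=(Cc_1)^{m\rho/2}e^{-\gamma n\rho/2}.$$
Neither this $C$ nor the one in (7) depends on $c_1$. For $c_1$ small enough, a union bound over (7) and over the partitions gives failure probability at most $Ce^{-m}$.

Outside the failure events, every $\widehat{\mathbf Y}\ne\mathbf Y$ has $\mathsf L_{\mathsf{bse}}/\mathsf L_{\mathsf{rse}}\ge\tau/(2n)\ge c\,e^{-\gamma b}/(b\lambda)$. This proves (a).

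(b) Suppose $\kappa(\mathbf A',\mathbf Y)\le\kappa<\infty$ for at least half of the labelings, and call these *good*. Let $S$ attain the maximum defining $\gamma$. Group together labelings that agree on the membership of every class outside $S$. The size of a group is a multinomial coefficient, and is at least $(n+1)^{-L}e^{nH_S}$. The hypothesis gives $\ln(n+1)\le Cm$. So some group contains a set $\mathcal Y$ of at least $e^{nH_S-Cm}$ good labelings.

Among $\mathbf Y\in\mathcal Y$, let $\mathbf Y_0$ have the smallest value $\mu>0$ of $\min_{\widehat{\mathbf Y}\ne\mathbf Y}\mathsf L_{\mathsf{bse}}/\mathsf L_{\mathsf{rse}}$. The matrices $\mathbf A'(\mathbf Y-\mathbf Y_0)$, for $\mathbf Y\in\mathcal Y$, have Frobenius norm at most $R=\sqrt{2\kappa\mu n}$. Their columns sum to zero and vanish outside $S$. They therefore lie in a space of dimension at most $D=m(|S|-1)$.

In Lemma 4.1 this gives $\Gamma\ge c\,e^{\gamma b/2}$. If $\Gamma<2$, the claim follows from $\kappa\ge1$. Otherwise the lemma gives $\mathbf Y,\mathbf Y'\in\mathcal Y$ with
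$$2\mu s\le\|\mathbf A'(\mathbf Y-\mathbf Y')\|_F^2\le32\kappa\mu n/\Gamma^2 .$$
Hence $\kappa\ge\Gamma^2/(16b\lambda)$. □

## 7 CONCLUSION

Generalized bags can measure the error of every classifier with fewer bags than instances. Each additional instance per bag costs a factor of $4$ under the squared loss, and a factor of $2$ under the best convex loss. For a fixed ratio of instances to bags, the guarantee is independent of the size of the dataset. For ratios in the hundreds, no choice of weights gives a useful guarantee that is agnostic to both the labels and the model. Success on such data must rest on the structure of one or the other.

The factor $O(\ln^2(eb))$ between Theorems 4.2 and 5.2 remains open, as do the polynomial factors in the other bounds. Our results concern the loss and its minimizers, and do not address the cost of finding a minimizer.

## References

L. Applebaum, T. Dick, C. Gentile, H. Kaplan, and T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.

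A. Bogdanov, A. Rosen, N. Vafa, and V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. Preprint, 2025.

N. H. Bshouty. On the coin weighing problem with the presence of noise. In *APPROX-RANDOM*, 2012.

R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, and A. Muñoz Medina. Easy learning from label proportions. In *NeurIPS*, 2023.

D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canad. J. Math.*, 18, 1966.

A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan. Decoding from pooled data: Sharp information-theoretic bounds. *SIAM J. Math. Data Sci.*, 1, 2019.

P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1963.

Y.-H. Li and I-H. Wang. Combinatorial quantitative group testing with adversarially perturbed measurements. Preprint, 2021.

B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 8, 1965.

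J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1, 1930.

J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.*, 31, 1990.

R. Saket, A. Raghuveer, and B. Ravindran. On combining bags to better learn from label proportions. In *AISTATS*, 2022.

J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. In *NeurIPS*, 2017.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.
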